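\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\ksm}{\mathrm{ksm}}
\newcommand{\tr}{\mathrm{trace}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The $k$-Subspace Median via Reweighted PCA:\\ An Elementary Proof of Polynomial Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{$k$-subspace median} of $n$ points in $\R^d$ is a $k$-dimensional linear subspace whose total Euclidean distance from the points is smallest. Greenhut and Feldman showed that it can be approximated within a factor of $\sqrt d$ in deterministic polynomial time. They solve a conic relaxation by an interior-point method and round the solution.

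We prove this theorem with no relaxation, rounding or convex solver. The algorithm runs ordinary PCA $O(\log n)$ times, reweighting the points by an explicit formula. Its analysis consists of one eigenvalue inequality and three uses of Cauchy--Schwarz. Together with a short reduction for hyperplanes, this gives the stronger factor $\sqrt{\min\{k+2,d\}}$ in less time.
\end{abstract}

\section{Introduction}
Let $P=(p_i)_{i=1}^n$ be points in $\R^d$, and let $1\le k\le d-1$. The $k$-subspace median ($k$SM) problem asks for a $k$-dimensional linear subspace $S$ of least
\[
\cost(S):=\sum_{i}\dist(p_i,S).
\]
If the distances are squared, PCA finds the optimum from one spectral decomposition. Without the squares the problem is NP-hard~\cite{CW}. The main theorem of Greenhut and Feldman~\cite[Corollary 7.4.1]{GF} is that a deterministic algorithm computes a $\sqrt d$-approximation for every $k$, in time $(nd\ln\Delta)^{O(1)}$, where $\Delta$ bounds the coordinates.

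\paragraph{Where is the difficulty?}
The proof in~\cite{GF} relaxes the set of projection matrices to its convex hull, and rounds the eigenvalues of the relaxed optimum. The rounding is short. Most of the work goes into computing that optimum, which requires barriers for semidefinite and second-order cones, the theory of self-concordant functions, and a provably good start for the central path. Citing a general convex solver would shorten the text, but would keep the dependence on such a theory. This leads to the following question.

\paragraph{Can the $\sqrt d$-approximation, including its running time, be proved from the linear algebra of PCA alone?}\mbox{}

\section{Related Work}
\paragraph{Approximation algorithms.}
Randomized $(1+\varepsilon)$-approximations are known, with running time exponential in $k$~\cite{SV,CW}. The relaxation used in~\cite{GF} was studied earlier, under the name REAPER, by Lerman et al.~\cite{LMTZ}. Reweighted PCA is a familiar method in robust subspace recovery, where it is shown to recover a planted subspace under assumptions on the data; see~\cite{LLMZ}.

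\paragraph{The case $k=d-1$.}
Here our weight update is exactly the iteration of Cohen and Peng~\cite{CP} for $\ell_1$ Lewis weights~\cite{Lewis}, which they analyze as a contraction. Comparing a sum of distances with a reweighted sum of squares is Lewis's change of density. It is also known that Lewis weights bound each point's share of the cost; see, e.g.,~\cite[Lemma 2.12]{LMW}. That median hyperplanes pass through input points is classical~\cite{MS}.

\paragraph{The case $k<d-1$.}
The largest share of the cost that a point can take is its \emph{sensitivity}~\cite{LS}. For squared distances, sensitivities are bounded in~\cite{VX} and computed in~\cite{MSF}. Our update uses a rank-$k$ leverage score plus a normalized residual, a type of score known from sampling algorithms~\cite{DMM,CEMMP}. The closest method is that of Woodruff and Yasuda~\cite{WY}, who build randomized coresets by repeatedly sampling according to roots of ridge leverage scores. Our loop can be seen as a deterministic analogue that reweights instead of sampling. Proposition~\ref{pca} plays the role of their Lemma 2.7, without its loss of a constant factor.

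\medskip
None of these results is assumed in the proofs below.

\section{Our Contribution}
We answer the question positively. Corollary~\ref{main} proves the theorem of~\cite{GF}, by a different algorithm, for every $k$ and with no additive or $(1+\varepsilon)$ loss. Its factor is $\sqrt{\min\{k+2,d\}}$. Its running time is $O(nd^2\log n)$ for $k\le d-2$, and $O(n^2d^2\log n)$ for $k=d-1$. Both are within the bound $O\big((n+d^2)^\omega(n+d)\ln(\Delta(n+2d))\big)$ of~\cite[Theorem 7.4]{GF}, where $\omega\ge2$ is the exponent of matrix inversion.

\paragraph{Novelty.}
The simplification comes from using the sensitivity bound as a loop invariant. While it holds, the sum of the weights bounds the squared approximation factor, and the same sum measures the progress of the loop. Thus one lemma gives both correctness and the number of rounds. We never need the weights to approach a fixed point or the optimum of an auxiliary problem.

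\section{Notation and Definitions}
As in~\cite{GF}, we assume $n\ge d\ge2$, count operations on real numbers, and treat the spectral decomposition of a symmetric $d\times d$ matrix as a basic step. We charge it the customary $O(d^3)$ time. Appendix~\ref{bits}, which the main proof does not use, extends the result to the bit model.

A \emph{$k$-subspace} is a $k$-dimensional linear subspace of $\R^d$, where we allow $0\le k\le d-1$. The least cost of a $k$-subspace is denoted by $\ksm(P,k)$; it is attained by compactness. An \emph{$\alpha$-approximation} is a $k$-subspace of cost at most $\alpha\cdot\ksm(P,k)$. For positive weights $w=(w_i)$, put
\[
\|w\|_1:=\sum_i w_i,\qquad Q_w(S):=\sum_i\frac{\dist(p_i,S)^2}{w_i}.
\]
We call $w$ \emph{valid} if
\[
\dist(p_i,S)\le w_i\cdot\cost(S)\qquad\text{for every $i$ and every $k$-subspace $S$.}
\]
Clearly $w=(1,\dots,1)$ is valid.

\section{Main Algorithm}
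\begin{algorithm}[H]
\DontPrintSemicolon
\caption{\textsc{Reweighted-PCA}$(P,k)$; see Theorem~\ref{correct}.}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{Points $P=(p_i)_{i=1}^n$ in $\R^d$, and an integer $0\le k\le d-1$.}
\Output{A $k$-subspace.}
$T\gets\lceil\log_2((k+2)\ln n)\rceil$\;
Discard the zero points, and set $w_i\gets1$ for every remaining point\;
\For{$t=0,1,\dots,T$}{
Compute the eigenvalues $\lambda_1\ge\dots\ge\lambda_d\ge0$ and corresponding orthonormal eigenvectors $u_1,\dots,u_d$ of $M:=\sum_i p_ip_i^T/w_i$\label{first}\;
$S_w\gets\mathrm{span}(u_1,\dots,u_k)$ and $\tau\gets\lambda_{k+1}+\dots+\lambda_d$\;
$(\mu_1,\dots,\mu_d)\gets(\lambda_1,\dots,\lambda_k,\tau,\dots,\tau)$\;
\lIf{$\tau=0$ or $t=T$}{\Return $S_w$}
$w_i'\gets\big(\sum_{j=1}^d\ip{p_i}{u_j}^2/\mu_j\big)^{1/2}$ for every $i$\label{update}\;
$w\gets w'$\;
}
\end{algorithm}

\subsection{Algorithm overview}
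In each round, $S_w$ is the PCA subspace of the points $p_i/\sqrt{w_i}$. For valid weights it is a $\sqrt{\|w\|_1}$-approximation, so the first round gives only $\sqrt n$. The update keeps the weights valid, and their new sum is at most the geometric mean of the old sum and $k+1$. The number $k+1$ counts the top $k$ eigenvectors one by one, and all the others together as one more. After $T$ updates the sum is at most $k+2$.

Line~\ref{update} is reached only if $\tau>0$. Then $\lambda_{k+1}>0$, so every $\mu_j$ and every new weight is positive.

\section{Proof of correctness}
Fix one round of Algorithm~\ref{alg}, with the notation used there. We start with the usual proof that PCA is optimal, and keep a term that is normally dropped.

\begin{proposition}\label{pca}
For every $k$-subspace $S$ and every unit vector $v\perp S$,
\[
Q_w(S)\ge\tau=Q_w(S_w)\qquad\text{and}\qquad Q_w(S)\ge\sum_{j=1}^d\mu_j\ip{v}{u_j}^2 .
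\]
\end{proposition}
\begin{proof}
Let $X$ be the orthogonal projection onto $S^\perp$, and let $x_j:=u_j^TXu_j=\|Xu_j\|_2^2$. Then $\ip{v}{u_j}^2\le x_j\le1$ and $Q_w(S)=\tr(XM)=\sum_j\lambda_jx_j$. In particular, $Q_w(S_w)=\tau$. Since $\sum_jx_j=\tr(X)=d-k$, we have $\sum_{j>k}(1-x_j)=\sum_{j\le k}x_j$. Hence
\[
Q_w(S)=\tau+\sum_{j\le k}\lambda_jx_j-\sum_{j>k}\lambda_j(1-x_j)
\ \ge\ \tau+\sum_{j\le k}(\lambda_j-\lambda_{k+1})x_j .
\]
The coefficients $\lambda_j-\lambda_{k+1}$ are non-negative, so $Q_w(S)\ge\tau$. Using first $x_j\ge\ip{v}{u_j}^2$ and then $\lambda_{k+1}\le\tau$, we also get
\[
Q_w(S)\ge\tau+\sum_{j\le k}(\lambda_j-\tau)\ip{v}{u_j}^2=\sum_{j=1}^d\mu_j\ip{v}{u_j}^2,
\]
where the equality holds because $\sum_j\ip{v}{u_j}^2=1$.
\end{proof}

\begin{lemma}[One round]\label{round}
If $w$ is valid and $\tau>0$, then
\begin{enumerate}
\item[(i)] $S_w$ is a $\sqrt{\|w\|_1}$-approximation;
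\item[(ii)] $w'$ is valid;
\item[(iii)] $\|w'\|_1\le\sqrt{(k+1)\|w\|_1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S$ be any $k$-subspace. Since $w$ is valid,
\begin{equation}\label{key}
Q_w(S)=\sum_i\frac{\dist(p_i,S)}{w_i}\cdot\dist(p_i,S)\le\cost(S)^2 .
\end{equation}
In each of the next three displays, the first inequality is Cauchy--Schwarz.

(i) By Proposition~\ref{pca} and~\eqref{key},
\[
\cost(S_w)^2\le\|w\|_1\,Q_w(S_w)\le\|w\|_1\,Q_w(S)\le\|w\|_1\,\cost(S)^2 .
\]

(ii) Given $i$, choose a unit vector $v\perp S$ with $\dist(p_i,S)=\ip{p_i}{v}$. By Proposition~\ref{pca} and~\eqref{key},
\[
\dist(p_i,S)=\sum_j\ip{p_i}{u_j}\ip{v}{u_j}
\le w_i'\Big(\sum_j\mu_j\ip{v}{u_j}^2\Big)^{1/2}
\le w_i'\sqrt{Q_w(S)}\le w_i'\,\cost(S).
\]

(iii) Since $\sum_i\ip{p_i}{u_j}^2/w_i=u_j^TMu_j=\lambda_j$,
\[
\frac{\|w'\|_1^2}{\|w\|_1}\le\sum_i\frac{(w_i')^2}{w_i}=\sum_j\frac{\lambda_j}{\mu_j}=k+1.\qedhere
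\]
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg}]\label{correct}
Algorithm~\ref{alg} returns a $\sqrt{k+2}$-approximation.
\end{theorem}
\begin{proof}
If it stops with $\tau=0$, then $Q_w(S_w)=0$ and the output has cost zero. Otherwise, by Lemma~\ref{round}(ii)--(iii) and induction, the weights in round $t$ are valid and satisfy $\|w\|_1\le(k+1)\,n^{1/2^t}$. In round $T$, using $e^x\le1/(1-x)$ for $x<1$, this gives
\[
\|w\|_1\le(k+1)\,e^{1/(k+2)}\le k+2 .
\]
Now apply Lemma~\ref{round}(i).
\end{proof}

This factor is at most $\sqrt d$ unless $k=d-1$. We reduce that case to $k=d-2$ by trying each input point as a point of the hyperplane. We may assume that $P$ has a non-zero point, since otherwise every subspace is optimal.

\begin{proposition}[Hyperplanes]\label{hyper}
For each non-zero $p\in P$, let $P_p\subseteq\R^d$ be the orthogonal projection of $P$ onto $p^\perp$. Let $S_p$ be the output of Algorithm~\ref{alg} on $(P_p,d-2)$, and let $H_p$ be a $(d-1)$-subspace that contains $S_p$ and $p$. Then the cheapest $H_p$ has cost at most $\sqrt d\cdot\ksm(P,d-1)$.
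\end{proposition}
\begin{proof}
Let $v^\perp$ be an optimal hyperplane, with $\|v\|_2=1$. We claim that it contains a non-zero $p\in P$. If not, take a unit vector $u\perp v$. The function $f(s):=\sum_i|\ip{p_i}{v+su}|$ is positive and affine near $s=0$, so $f(s)\le f(0)$ for some $s\ne0$. Then $(v+su)^\perp$ has cost $f(s)/\sqrt{1+s^2}<f(0)$, which contradicts optimality.

Fix such a $p$, and let $q_i$ be the projection of $p_i$ onto $p^\perp$. The distance from $q_i$ to the $(d-2)$-subspace $\{p,v\}^\perp$ is $|\ip{q_i}{v}|=|\ip{p_i}{v}|$. Thus $\ksm(P_p,d-2)\le\ksm(P,d-1)$. Since $H_p$ contains $S_p$ and every $p_i-q_i$, Theorem~\ref{correct} gives
\[
\cost(H_p)\le\sum_i\dist(q_i,S_p)\le\sqrt d\cdot\ksm(P_p,d-2)\le\sqrt d\cdot\ksm(P,d-1).\qedhere
\]
\end{proof}

\section{Running time}
Algorithm~\ref{alg} runs at most $T+1=O(\log n)$ rounds, since $k<d\le n$. Each round takes $O(nd^2+d^3)=O(nd^2)$ time. Proposition~\ref{hyper} makes at most $n$ calls to the algorithm. Forming $P_p$, the projection matrix of a candidate subspace, and its cost takes $O(nd^2)$ time per call. Using Theorem~\ref{correct} for $k\le d-2$ and Proposition~\ref{hyper} for $k=d-1$, we obtain the main result.

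\begin{corollary}[$k$-subspace median]\label{main}
Given $n$ points $P$ in $\R^d$ and an integer $1\le k\le d-1$, one can deterministically compute the projection matrix of a $k$-subspace $S$ such that
\[
\sum_{i=1}^n\dist(p_i,S)\le\sqrt{\min\{k+2,d\}}\cdot\ksm(P,k)\le\sqrt d\cdot\ksm(P,k).
\]
The running time is $O(nd^2\log n)$ if $k\le d-2$, and $O(n^2d^2\log n)$ if $k=d-1$.
\end{corollary}

\appendix
\section{Precision}\label{bits}
For integer points in $[-\Delta,\Delta]^d$, the same factor can be achieved with $(nd\log(2\Delta))^{O(1)}$ bit operations, without exact eigenvectors or square roots. It suffices to treat Algorithm~\ref{alg}, because each $P_p$ becomes integral when multiplied by $\|p\|_2^2$. If $P$ has rank at most $k$, Gaussian elimination finds a subspace of cost zero, so assume that its rank is larger.

\paragraph{Tolerance to errors.}
Put $\eta:=1/(12(k+2))$ and $\gamma:=1/(1-\eta)\le e^{2\eta}$. In Line~\ref{first}, accept any orthonormal basis, sorted by $\lambda_j:=u_j^TMu_j$, for which $|u_j^TMu_l|\le\eta\tau/d^2$ whenever $j\ne l$. The identity $Q_w(S_w)=\tau$ still holds, as do both lower bounds on $\sum_j\lambda_jx_j$ in the proof of Proposition~\ref{pca}. Since $|u_j^TXu_l|\le1$,
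\[
Q_w(S)\ge\sum_j\lambda_jx_j-\eta\tau\ge\frac1\gamma\sum_j\lambda_jx_j .
\]
So both inequalities of the proposition hold with $\gamma Q_w(S)$ on the left.

In Line~\ref{update}, take a number with $O(\log(k+2))$ significant bits that is between $\sqrt\gamma$ and $\gamma$ times the stated value. Then Lemma~\ref{round}(ii) is unchanged, (i) holds with $\gamma\|w\|_1$ in place of $\|w\|_1$, and (iii) holds with $\gamma^2(k+1)$ in place of $k+1$. With one extra round, the squared approximation factor is at most
\[
\gamma^3(k+1)\,n^{1/2^{T+1}}\le(k+1)\,e^{1/(k+2)}\le k+2 .
\]

\paragraph{Size of the numbers.}
Let $L:=\sum_i\|p_i\|_2$. Validity for a subspace orthogonal to $p_i$ gives $w_i\ge\|p_i\|_2/L$, and hence $\tr(M)\le L^2$. Also $\|w\|_1\le\gamma^2(k+1)n\le2dn$. The non-zero eigenvalues of the integer matrix $\sum_ip_ip_i^T$ are at most $nd\Delta^2$, and their product is a positive integer. So each is at least $(nd\Delta^2)^{-d}$, and Proposition~\ref{pca} and~\eqref{key} with unit weights give $\ksm(P,k)^2\ge(nd\Delta^2)^{-d}$. For every orthonormal basis, therefore,
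\[
\tau=Q_w(S_w)\ge\frac{\cost(S_w)^2}{\|w\|_1}\ge\tau_0:=\frac{(nd\Delta^2)^{-d}}{2dn}.
\]
Put $b:=\log_2\big(d^2L^2/(\eta\tau_0)\big)=O(d\log(nd\Delta))$.

\paragraph{Finding the basis.}
We use Jacobi's method with rational rotations, starting from the standard basis. While the basis is not acceptable, let $a=u_j^TMu_l$ be an off-diagonal entry of largest absolute value, so that $|a|>\eta\tau_0/d^2$. Rotate $u_j,u_l$ by the angle with cosine $(1-s^2)/(1+s^2)$ and sine $2s/(1+s^2)$. The new entry is an $O(L^2)$-Lipschitz function of $s$ that equals $a$ at $s=0$ and $-a$ at $s=1$. Bisection finds an $s$ with $O(b)$ bits for which its absolute value is at most $|a|/2$.

The rotation preserves the sum of squares of the off-diagonal entries outside positions $(j,l)$ and $(l,j)$. So the sum over all off-diagonal entries, initially at most $L^4$, drops by at least $3a^2/2$, which is at least a $1/d^2$ fraction of it. The process thus stops after $O(d^2b)$ rotations, and all the numbers involved are rationals of polynomial length.

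\begin{thebibliography}{99}
\bibitem{GF} D. Greenhut and D. Feldman. $k$-PCA for (non-squared) Euclidean distances: Polynomial time approximation. arXiv:2507.14631, 2025. Conference version in AISTATS 2026, PMLR 300:739--747. Our references are to the arXiv version.
\bibitem{CW} K. L. Clarkson and D. P. Woodruff. Input sparsity and hardness for robust subspace approximation. FOCS, 2015.
\bibitem{SV} N. D. Shyamalkumar and K. Varadarajan. Efficient subspace approximation algorithms. SODA, 2007.
\bibitem{LMTZ} G. Lerman, M. McCoy, J. A. Tropp and T. Zhang. Robust computation of linear models by convex relaxation. \emph{Foundations of Computational Mathematics}, 2015. arXiv:1202.4044.
\bibitem{LLMZ} G. Lerman, K. Li, T. Maunu and T. Zhang. Global convergence of iteratively reweighted least squares for robust subspace recovery. arXiv:2506.20533, 2025.
\bibitem{CP} M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. STOC, 2015. arXiv:1412.0588.
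\bibitem{Lewis} D. R. Lewis. Finite dimensional subspaces of $L_p$. \emph{Studia Mathematica} 63, 1978.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. Nearly optimal strong coresets for $\ell_p$ subspace approximation. arXiv:2608.26047, 2026.
\bibitem{MS} H. Martini and A. Sch\"obel. Median hyperplanes in normed spaces: a survey. \emph{Discrete Applied Mathematics} 89, 1998.
\bibitem{LS} M. Langberg and L. J. Schulman. Universal $\varepsilon$-approximators for integrals. SODA, 2010.
\bibitem{VX} K. Varadarajan and X. Xiao. On the sensitivity of shape fitting problems. FSTTCS, 2012. arXiv:1209.4893.
\bibitem{MSF} A. Maalouf, A. Statman and D. Feldman. Tight sensitivity bounds for smaller coresets. KDD, 2020. arXiv:1907.01433.
\bibitem{DMM} P. Drineas, M. W. Mahoney and S. Muthukrishnan. Subspace sampling and relative-error matrix approximation: Column-based methods. APPROX-RANDOM, 2006.
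\bibitem{CEMMP} M. B. Cohen, S. Elder, C. Musco, C. Musco and M. Persu. Dimensionality reduction for $k$-means clustering and low rank approximation. STOC, 2015.
\bibitem{WY} D. P. Woodruff and T. Yasuda. Root ridge leverage score sampling for $\ell_p$ subspace approximation. FOCS, 2025. arXiv:2407.03262.
\end{thebibliography}
\end{document}
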